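# Scale-Free Regulated State Synchronization under Unknown Integer Input Delays: A Largest-Gap Law for the Stability Margin of LTI Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how robust a linear time-invariant (LTI) synchronization protocol can be under unknown, constant, non-uniform input delays of at most $\bar\kappa$ samples. The agents are identical, stabilizable and detectable, with spectral radius one and no eigenvalue at $-1$. Each protocol measures the input that reaches its agent. For each eigenvalue $\lambda$ on the unit circle, take the longest arc left free by $1,\lambda,\dots,\lambda^{\bar\kappa}$, as a fraction of the circle. Let $g$ be the least of these fractions, capped at $1/2$. For every $\bar\kappa$ we construct scale-free protocols whose stability margin, the reciprocal of the input sensitivity peak, is arbitrarily close to $\sin\pi g$. No internally stabilizing LTI controller, even a centralized one, does better when $(\bar\kappa+1)g\ge85$, and none ever does better by a factor above $85$. For scale-free protocols and single-input agents, both constants drop to $4$.

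## 1 Introduction

Input delays are a basic obstacle to synchronization of multi-agent systems (MAS). For discrete-time agents with all eigenvalues in the closed unit disc, protocols were given in [2] for uniform delays and in [3] for non-uniform delays. Both use information about the network. Liu, Nojavanzadeh, Saberi, Saberi and Stoorvogel [1] (see also [4]) removed this dependence by letting the protocols exchange internal variables and read their own delayed inputs. Their scale-free design works when
$$\bar\kappa\,\omega_{\max}<\pi/2, \tag{1}$$
where $\omega_{\max}\in[0,\pi]$ is the largest argument of an eigenvalue on the unit circle. Arbitrarily large delays are treated in [5], for agents that precompensators first reshape into a chosen target model.

Limits valid for all LTI controllers have mainly been studied for the delay margin. In continuous time, poles at $\pm j\omega$ bound it by $2\pi/\omega$ [6]. In discrete time, a real pole in $(-\infty,-1]$ prevents a single loop from tolerating even one sample of delay [7]. Analytic interpolation gives achievable delay ranges for single plants [8, 9] and for networks [10]. To our knowledge, the best stability margin over a range of integer delays has not been determined.

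We show that this margin is governed by the largest gap $g$ among the phases that the delays can produce.

- If $-1$ is not an eigenvalue, condition (1) can be dropped. Every margin below $\sin\pi g$ is attained by one protocol on all admissible networks (Theorem 1).
- This value cannot be exceeded if $(\bar\kappa+1)g\ge85$, and it is always optimal within a factor of $85$. The constant is independent of the agent model, the number of agents and the controller order (Theorem 2).
- For scale-free protocols and single-input agents, $85$ can be replaced by $4$ (Theorem 3).

We do not settle whether $\sin\pi g$ is always the exact optimum below these thresholds.

### Notations and definitions

Let $j=\sqrt{-1}$ and $E(t)=e^{2\pi jt}$. Matrix norms are induced 2-norms. Transfer matrices are written in the delay variable $w=z^{-1}$, so stable ones have no poles in $|w|\le1$. A matrix is Schur stable if its eigenvalues lie in the open unit disc.

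A weighted directed graph on $N$ nodes has in-degrees $d_{in}(i)$ and Laplacian $L$. Given a root set $\mathscr C$ with indicator $\iota_i$, the graph is *admissible* if every node can be reached from $\mathscr C$. Put
$$\bar L=[\bar\ell_{il}]=L+\operatorname{diag}\{\iota_i\},\qquad \bar D=I-\operatorname{diag}\{2+d_{in}(i)\}^{-1}\bar L .$$
For admissible graphs, $\bar D$ is Schur stable [1, Section 2]. For signals $a_1,\dots,a_N$ we write
$$\langle a\rangle_i=\frac1{2+d_{in}(i)}\sum_{l=1}^N\bar\ell_{il}a_l .$$

## 2 Problem Formulation

Fix an integer $\bar\kappa\ge1$. The agents are
$$x_i(k+1)=Ax_i(k)+Bv_i(k),\quad y_i(k)=Cx_i(k),\quad v_i(k)=u_i(k-\kappa_i)+\delta_i(k), \tag{2}$$
with $u_i\in\mathbb R^m$ and unknown delays $\kappa_i\in\{0,\dots,\bar\kappa\}$. The signal $\delta_i$ perturbs the delay channel, and $\delta_i=0$ gives the model of [1]. The exosystem is $x_r(k+1)=Ax_r(k)$. Regulated state synchronization means that $\tilde x_i=x_i-x_r$ tends to zero for all $i$.

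**Assumption 1.**

(i) $(A,B)$ is stabilizable and $(C,A)$ is detectable.

(ii) The eigenvalues of $A$ lie in the closed unit disc, and the set $\Sigma$ of those on the unit circle is nonempty.

(iii) $-1\notin\Sigma$.

As in [1], each protocol reads its applied input $v_i$, the relative outputs, and relative messages $\xi_l$:
$$\begin{aligned}x_{c,i}(k+1)&=A_cx_{c,i}+B_cv_i+C_c\langle C\tilde x\rangle_i+D_c\langle\xi\rangle_i,\\ u_i&=F_cx_{c,i},\qquad \xi_i=H_cx_{c,i}+G_cv_i .\end{aligned} \tag{3}$$
The time argument $k$ is omitted on right-hand sides. Note that the measured signal $v_i$ includes $\delta_i$.

**Definition 1.** A controller has *margin* $\sigma>0$ on a given network if, for all delays $\kappa_i\in\{0,\dots,\bar\kappa\}$:

(a) the closed loop formed by the $\tilde x_i$, the controller states and the delay lines is exponentially stable when $\delta=0$;

(b) the transfer matrix $\mathcal S$ from $(\delta_1,\dots,\delta_N)$ to $(v_1,\dots,v_N)$ satisfies $\|\mathcal S(w)\|\le1/\sigma$ for $|w|\le1$.

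Condition (a) implies regulated state synchronization. For a single loop, (b) keeps the Nyquist curve at distance at least $\sigma$ from the critical point.

**Problem 1.** Find the supremum $\sigma^*(\bar\kappa)$ of all $\sigma$ for which one protocol (3), designed from $(A,B,C)$ and $\bar\kappa$, has margin $\sigma$ for every $N$ and every admissible graph.

For real $t$, let $\gamma(t)$ be the length of the longest open interval that misses $\{\kappa t+\nu:\ \kappa=0,\dots,\bar\kappa,\ \nu\in\mathbb Z\}$. Define
$$g=\min\Big\{\tfrac12,\ \min_{E(\alpha)\in\Sigma}\gamma(\alpha)\Big\}. \tag{4}$$
There are at most $\bar\kappa+1$ points modulo one, so $g\ge1/(\bar\kappa+1)$.

## 3 Protocol Design

We keep the estimator and the gain of [1], and replace the static feedback by a filter. Let $P_\varepsilon>0$ solve
$$A^TP_\varepsilon A-P_\varepsilon-A^TP_\varepsilon B(I+B^TP_\varepsilon B)^{-1}B^TP_\varepsilon A+\varepsilon I=0 .$$
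Put $K_\varepsilon=(I+B^TP_\varepsilon B)^{-1}B^TP_\varepsilon A$ and
$$V_\varepsilon(w)=I-wK_\varepsilon\big(I-w(A-BK_\varepsilon)\big)^{-1}B=\big(I+wK_\varepsilon(I-wA)^{-1}B\big)^{-1}.$$
For real polynomials $a$ and $\theta$ with $a(0)=0$, let $(A_\theta,B_\theta,C_\theta)$ be a minimal realization of the stable, strictly causal filter
$$\Theta(w)=a(w)\,\theta\big(V_\varepsilon(w)\big).$$
Choose $F$ with $A-FC$ Schur stable. The protocol is
$$\begin{aligned}
\hat x_i(k+1)&=A\hat x_i+B\langle v\rangle_i+F\big(\langle C\tilde x\rangle_i-C\hat x_i\big),\\
\chi_i(k+1)&=A\chi_i+Bv_i+A\hat x_i-A\langle\chi\rangle_i,\\
\eta_i(k+1)&=A_\theta\eta_i+B_\theta(v_i+K_\varepsilon\chi_i),\qquad u_i=C_\theta\eta_i .
\end{aligned} \tag{5}$$
It has the form (3) with $\xi_i=(\chi_i,v_i)$. Full-state coupling is the case $C=I$.

**Theorem 1.** *Let Assumption 1 hold and let $0<\sigma<\sin\pi g$. There are $a$, $\theta$ and $\varepsilon^*>0$, depending only on the agent model, $\bar\kappa$ and $\sigma$, such that for $\varepsilon\in(0,\varepsilon^*]$ protocol (5) has margin $\sigma$ for every $N$ and every admissible graph.*

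The proof uses two lemmas. The second adapts the conformal mapping method of gain margin optimization [11].

**Lemma 1.** *The matrix $A-BK_\varepsilon$ is Schur stable. As $\varepsilon\to0$, we have $\max_{|w|\le1}\|V_\varepsilon(w)\|\to1$, and $V_\varepsilon\to I$ uniformly on compact subsets of $\{|w|\le1\}\setminus\Sigma$.*

*Proof.* Stability and $P_\varepsilon\to0$ are the standard low-gain properties under Assumption 1 [12]. Thus $K_\varepsilon\to0$, and the second formula for $V_\varepsilon$ gives the last claim. On the unit circle outside $\Sigma$, the return difference identity reads
$$(V_\varepsilon^{-1})^*(I+B^TP_\varepsilon B)V_\varepsilon^{-1}=I+\varepsilon G_0^*G_0,\qquad G_0=w(I-wA)^{-1}B .$$
Hence $\|V_\varepsilon\|^2\le1+\|B^TP_\varepsilon B\|$ there. Continuity and the maximum principle extend this to the closed disc, and $V_\varepsilon(0)=I$. ∎

**Lemma 2.** *If $0<\sigma<\sin\pi g$, there are real polynomials $a,\theta$ with $a(0)=\theta(1)=0$ such that*
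$$|s-\lambda^\kappa a(\lambda)\theta(s)|>\sigma|s|\qquad(|s|\le1,\ \lambda\in\Sigma,\ 0\le\kappa\le\bar\kappa). \tag{6}$$

*Proof.* For $\lambda=E(\alpha)\in\Sigma$ with $\operatorname{Im}\lambda>0$, let $t$ be the midpoint of a longest interval in the definition of $\gamma(\alpha)$. Prescribe $a(\lambda)=E(-t)$ and $a(\bar\lambda)=E(t)$, together with $a(1)=-1$ and $a(0)=0$. These data have a real interpolating polynomial.

Each number $b=\lambda^\kappa a(\lambda)$ has $|b|=1$ and $|\arg b|\ge\pi g$. The ray from $0$ through $b$ therefore stays at distance at least $\sin\pi g$ from $1$. So
$$|z-b(1-z)|>\sigma|z|$$
holds for all these $b$ and all $z\in[0,1]$. It then also holds on a thin open ellipse that contains $[0,1]$ and is symmetric about the real axis.

Let $\psi$ map the unit disc conformally onto this ellipse, with $\psi(0)=0$ and $\psi'(0)>0$. It has real Taylor coefficients, and $\psi(s_0)=1$ for some $s_0\in(0,1)$. The function
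$$\theta_0(s)=s\,\frac{1-\psi(s_0s)}{\psi(s_0s)}$$
is holomorphic near the closed disc, vanishes at $1$, and satisfies (6). Take $\theta$ to be $1-s$ times a Taylor polynomial of $\theta_0(s)/(1-s)$. For high degree, the strict inequalities persist by compactness. ∎

*Proof of Theorem 1.* Take $a$ and $\theta$ from Lemma 2.

**Step 1.** We show that, for small $\varepsilon$, all $|w|\le1$ and all $\kappa\le\bar\kappa$, the matrix $V_\varepsilon-w^\kappa\Theta$ is invertible and
$$\|V_\varepsilon(V_\varepsilon-w^\kappa\Theta)^{-1}\|\le1/\sigma . \tag{7}$$
By compactness there is $\mu>0$ such that $|s-w^\kappa a(w)\theta(s)|>\sigma|s|$ whenever $|s|\le1+\mu$ and $\operatorname{dist}(w,\Sigma)\le\mu$. For such $w$, the rational function
$$\varphi(s)=\frac{s}{s-w^\kappa a(w)\theta(s)}$$
has a nonvanishing denominator and is bounded by $1/\sigma$ on $|s|\le1+\mu$. Lemma 1 gives $\|V_\varepsilon(w)\|\le1+\mu$ for small $\varepsilon$. Invertibility follows from the spectral mapping theorem. Von Neumann's inequality, $\|\varphi(V)\|\le\max_{|s|\le\|V\|}|\varphi(s)|$, gives (7).

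Where $\operatorname{dist}(w,\Sigma)\ge\mu$, we have $V_\varepsilon\to I$ and $\Theta\to0$ uniformly, because $\theta(1)=0$. Since $\sigma<1$, the claim holds there too.

**Step 2.** As in [1], the stacked errors $e=\tilde x-\chi$ and $\bar e=((I-\bar D)\otimes I)\tilde x-\hat x$ satisfy
$$\bar e(k+1)=(I\otimes(A-FC))\bar e,\qquad e(k+1)=(\bar D\otimes A)e+(I\otimes A)\bar e .$$
This system is stable and independent of $\delta$. We may therefore set $\chi=\tilde x$, which decouples the agents.

Put $\zeta_i=v_i+K_\varepsilon\tilde x_i$. Then
$$\tilde x_i(k+1)=(A-BK_\varepsilon)\tilde x_i+B\zeta_i,\qquad \eta_i(k+1)=A_\theta\eta_i+B_\theta\zeta_i,$$
and both systems are stable. In transfer form, $v_i=V_\varepsilon\zeta_i$ and $u_i=\Theta\zeta_i$, so
$$(V_\varepsilon-w^{\kappa_i}\Theta)\zeta_i=\delta_i .$$
By Step 1, an unforced mode proportional to $w^{-k}$ with $0<|w|\le1$ has $\zeta_i=0$, and hence vanishes. This proves (a). The matrix $\mathcal S$ is block diagonal with the blocks in (7), which proves (b). ∎

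## 4 Limits of Linear Protocols

### 4.1 Agents with any number of inputs

By a *centralized controller* we mean a finite-dimensional LTI system driven by all $\tilde x_i$ and all $v_i$, whose output $u$ is a linear function of its state and of $\tilde x$. A protocol (3) on any graph is a special case.

**Theorem 2.** *Let Assumption 1 hold. If a centralized controller for any number of agents has margin $\sigma$, then*
$$\sigma\le\sin\Big(\pi\min\Big\{\tfrac12,\ \max\Big\{g,\frac{85}{\bar\kappa+1}\Big\}\Big\}\Big).$$

We use two classical facts.

- *Dirichlet's theorem.* For real $t$ and an integer $Q\ge1$, there are coprime $r,q$ with $1\le q\le Q$ and $|qt-r|\le1/(Q+1)$.
- *The maximum principle on analytic sets* [13]. Let $f$ be holomorphic and $\Phi$ pluriharmonic near a compact set $\mathcal K\subset\mathbb C^2$. If $f$ has a zero in $\mathcal K$, the maximum of $\Phi$ over these zeros is attained on $\partial\mathcal K$.

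We also need two elementary lemmas.

**Lemma 3.** *Let $0<h<1/2$ and $c=\cos\pi h$. Then $|1-cE(\vartheta)|\le\sin\pi h$ for real $\vartheta$ with $|\vartheta|\le h/2$, and for complex $\vartheta$ with $|\vartheta|\le h/6$.*

*Proof.* In the real case, $1+c^2-2c\cos2\pi\vartheta\le1-c^2$. In the complex case the left side is at most $1-c+c(e^{\pi h/3}-1)$. With $b=\tan(\pi h/2)<1$,
$$e^{\pi h/3}-1\le\frac{\pi h}2\le b\le\frac{2b}{1+b}=\frac{\sin\pi h+c-1}{c}.\qquad∎$$

**Lemma 4.** *Let $r,q$ be coprime, $1\le q\le\bar\kappa/2$ and $|qt-r|\le1/q$. If $\alpha$ lies between $r/q$ and $t$, then $\gamma(t)\le\max\{\gamma(\alpha),|qt-r|\}$.*

*Proof.* By symmetry let $s=t-r/q\ge0$. The points defining $\gamma(t)$ form the progressions
$$\Pi_\nu=\{\nu/q+\kappa s:\ 0\le\kappa\le\bar\kappa,\ \kappa r\equiv\nu \bmod q\},\qquad\nu\in\mathbb Z,$$
each with step $qs\le1/q$. The first indices $\kappa$ of different progressions differ by less than $q$, and so do the last ones. Hence both the first and the last points increase with $\nu$.

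Any gap longer than $qs$ thus runs from the last point of some $\Pi_\nu$ to the first point of $\Pi_{\nu+1}$. Conversely, such an interval is a gap whenever its signed length is positive. That length is $1/q-(\kappa'-\kappa'')s$, where $\kappa'>\bar\kappa-q\ge q>\kappa''$. It does not decrease when $s$ is lowered to $\alpha-r/q$. ∎

*Proof of Theorem 2.*

**Step 1: a zero-free region.** With the delay channels removed, the agents and the controller form a system $(\mathcal A,\mathcal B,\mathcal C)$ from $v$ to $u$. The matrix $\mathcal A$ is block triangular, with $I\otimes A$ as a diagonal block. Put $G(w)=w\mathcal C(I-w\mathcal A)^{-1}\mathcal B$ and define the polynomial
$$\Delta(w,X)=\det(I-w\mathcal A-wX\mathcal B\mathcal C)=\det(I-w\mathcal A)\det(I-XG(w)).$$
Since $\Sigma$ is closed under inversion,
$$\Delta(0,X)=1,\qquad\Delta(\lambda,0)=0\quad(\lambda\in\Sigma). \tag{8}$$

Give all agents the same delay $\kappa$. Stability means that $\Delta(w,w^\kappa)\ne0$ for $|w|\le1$. The sensitivity is $\mathcal S_\kappa=(I-w^\kappa G)^{-1}$, and $\mathcal S_\kappa(0)=I$ forces $\sigma\le1$. Moreover,
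$$\Delta(w,w^\kappa/z)=z^{-Nm}\Delta(w,w^\kappa)\det\big(I-(1-z)\mathcal S_\kappa(w)\big),$$
which is nonzero for $|w|\le1$ and $|1-z|<\sigma$.

Suppose the theorem fails. Then there are $h$ and $\lambda=E(\alpha)\in\Sigma$ with
$$\max\{\gamma(\alpha),\,85/(\bar\kappa+1)\}<h<\tfrac12,\qquad\sin\pi h<\sigma .$$
Let $c=\cos\pi h$ and $f(\tau,\phi)=\Delta(E(\tau),E(\phi)/c)$. For $\operatorname{Im}\tau\ge0$, $\kappa=0,\dots,\bar\kappa$, $\nu\in\mathbb Z$, and any $\vartheta$ allowed in Lemma 3, we obtain
$$f(\tau,\kappa\tau+\nu+\vartheta)\ne0 . \tag{9}$$

Set $R=7/h$ and $\kappa_0=\lfloor\bar\kappa/2\rfloor$, so that $\kappa_0>42.5/h-1>6R$. Call $w$ *clear* if the polynomial $X\mapsto\Delta(w,w^{\kappa_0}X/c)$ has no zero on $|X|=1$. Along a path of clear points, its number of zeros in $|X|<1$ is constant. By (8), that number is zero at $w=0$ and positive at $w=\lambda$. We reach a contradiction by joining $0$ to $\lambda$ through clear points.

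**Step 2: clear semicircles.** Let $r,q$ be coprime with $1\le q\le R$. We claim that $E(\tau)$ is clear on the semicircle
$$|q\tau-r|=1/R,\qquad\operatorname{Im}\tau\ge0 . \tag{10}$$
The argument is in the spirit of the local form of Bochner's tube theorem [14].

Write $s=\tau-r/q$. First we show that, for $\nu\in\mathbb Z$,
$$f(\tau,\nu/q+Ts)\ne0\quad\text{if }\operatorname{Im}s\ge0,\ \ |qs|\le h/3,\ \ T\in[q/2,\bar\kappa-q/2]. \tag{11}$$
Choose an integer $\kappa$ with $\kappa r\equiv\nu \bmod q$ and $|\kappa-T|\le q/2$. Then $0\le\kappa\le\bar\kappa$. Modulo integers, $\nu/q+Ts-\kappa\tau$ equals $(T-\kappa)s$, which has modulus at most $h/6$. So (9) applies.

Suppose $E(\tau_0)$ is not clear for some $\tau_0$ on (10), and put $s_0=\tau_0-r/q$. Then $f(\tau_0,\phi_0)=0$ for some $\phi_0\in\kappa_0s_0+\mathbb R$. Write
$$\phi_0=\kappa_0s_0+(\nu+\tfrac12+b)/q,\qquad\nu\in\mathbb Z,\quad b\in[-\tfrac12,\tfrac12].$$
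Introduce holomorphic coordinates $(Z,M)$ by
$$Z=\frac1{qs},\qquad\phi=\frac{\nu+1/2}{q}+(\kappa_0+M)s .$$
The zero is at $(Z_0,bZ_0)$ with $|Z_0|=R$. It lies in the compact set
$$\mathcal K=\big\{e^{-\pi/4}R\le|Z|\le e^{\pi/4}R,\ \ |\operatorname{Im}M|\le-\tfrac12\operatorname{Im}Z,\ \ |\operatorname{Re}M|\le4.4R\big\}.$$
On $\mathcal K$ we have $\operatorname{Re}(jZ)\ge0$. Using the principal logarithm, define the pluriharmonic function
$$\begin{aligned}\Phi&=\operatorname{Re}\big[\tfrac32R^2\cos\big(2\log(jZ/R)\big)-M^2\big]\\&=\tfrac32R^2\cos\big(2\log(|Z|/R)\big)\cosh\big(2\arg(jZ)\big)-(\operatorname{Re}M)^2+(\operatorname{Im}M)^2 .\end{aligned}$$
At our zero, $\Phi\ge\tfrac32R^2-\tfrac14R^2=1.25R^2$. Since $e^{\pi/4}<2.2$, we have $(\operatorname{Im}M)^2\le1.21R^2$ throughout $\mathcal K$. The boundary of $\mathcal K$ has three parts.

- If $|Z|=e^{\pm\pi/4}R$, the cosine vanishes, so $\Phi\le1.21R^2$.
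- If $|\operatorname{Re}M|=4.4R$, then $\cosh\pi<12$ gives $\Phi\le(18-19.36+1.21)R^2<0$.
- If $|\operatorname{Im}M|=-\tfrac12\operatorname{Im}Z$, one of $T_\pm=\kappa_0+M\pm Z/2$ is real. It lies within $5.5R$ of $\kappa_0$, hence in $[q/2,\bar\kappa-q/2]$. Also $|qs|\le2.2/R<h/3$, and $\phi=\nu/q+T_+s=(\nu+1)/q+T_-s$. By (11), $f$ has no zero on this part.

This contradicts the maximum principle and proves the claim.

**Step 3: from the origin to the semicircles.** By Dirichlet's theorem, the diameters of the semicircles (10) cover the real axis. Their upper envelope is the graph of a continuous 1-periodic function $Y$. The set
$$\Omega=\{0\}\cup\{E(\tau):\operatorname{Im}\tau\ge Y(\operatorname{Re}\tau)\}$$
is a closed star-shaped region in the closed unit disc, and its boundary is clear by Step 2.

For real $\vartheta$, the polynomial $w\mapsto\Delta(w,w^{\kappa_0}E(\vartheta)/c)$ thus has no zero on $\partial\Omega$. Its number of zeros in $\Omega$ is therefore independent of $\vartheta$. For $\vartheta=0$ that number is zero, by (8) and (9). Hence every point of $\Omega$ is clear.

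**Step 4: from the semicircles to $\lambda$.** The point $\alpha+jY(\alpha)$ lies on a semicircle (10). Let $t_1$ be an endpoint of it such that $\alpha$ lies between $r/q$ and $t_1$. For $t$ between $\alpha$ and $t_1$, Lemma 4 gives
$$\gamma(t)\le\max\{\gamma(\alpha),1/R\}<h .$$
Every real $\phi$ is then within $h/2$ of some $\kappa t+\nu$. So $E(t)$ is clear by (9).

Now go radially from $0$ to $E(\alpha+jY(\alpha))$, along the image of the semicircle to $E(t_1)$, and along the unit circle to $\lambda$. All points of this path are clear, which is the required contradiction. ∎

### 4.2 Single-input agents

**Theorem 3.** *Let Assumption 1 hold with $m=1$. Then*
$$\sigma^*(\bar\kappa)\le\sin\Big(\pi\min\Big\{\tfrac12,\ \max\Big\{g,\frac4{\bar\kappa+3}\Big\}\Big\}\Big).$$

The proof codes lines by their integer parts, as in the theory of Sturmian words [15], and then uses Nielsen's cancellation argument [16].

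Call $(\phi,t)\in\mathbb R^2$ an *$h$-line* if $\operatorname{dist}(\phi+\kappa t,\mathbb Z)\ge h/2$ for $\kappa=0,\dots,\bar\kappa$. Its *word* is the sequence of letters $(\kappa,\lfloor\phi+\kappa t\rfloor)$, $\kappa=0,\dots,\bar\kappa$.

**Lemma 5.** *Let $h>4/(\bar\kappa+3)$. If two $h$-lines have different words, their common prefix and their common suffix each have fewer than $(\bar\kappa+1)/2$ letters.*

*Proof.* Suppose the words first differ at $\kappa=Q$, with $Q\ge(\bar\kappa+1)/2$. Some convex combination $(\phi,t)$ of the two lines has $\phi+Qt\in\mathbb Z$. For $\kappa<Q$ the integer parts agree, so this combination still has $\operatorname{dist}(\phi+\kappa t,\mathbb Z)\ge h/2$. Hence $\operatorname{dist}(qt,\mathbb Z)\ge h/2$ for $1\le q\le Q$. Dirichlet's theorem gives $h\le2/(Q+1)\le4/(\bar\kappa+3)$, a contradiction. The argument for suffixes is symmetric. ∎

*Proof of Theorem 3.* Suppose a protocol has margin $\sigma$ above the stated bound, and apply it with $N=1$. Choose $h$ and $\lambda=E(\alpha)\in\Sigma$ with
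$$\max\{\gamma(\alpha),\,4/(\bar\kappa+3)\}<h<\tfrac12,\qquad\sin\pi h<\sigma .$$
The function $G$ from the previous proof is now scalar, and $G(0)=0$. It has a pole at $\lambda$, because $\Delta(\lambda,0)=0\ne\Delta(\lambda,1)$. Also $|1-w^\kappa G|\ge\sigma$ on the closed disc. Put $\ell=G/\cos\pi h$. By Lemma 3,
$$w^\kappa\ell(w)=E(\vartheta),\ \ \vartheta\in\mathbb R,\ \ |w|\le1\quad\Longrightarrow\quad\operatorname{dist}(\vartheta,\mathbb Z)>h/2 . \tag{12}$$
Excluding finitely many $h$, we may assume that $1$ is a regular value of each $|w^\kappa\ell|$, and also of the restriction of $|\ell|$ to the unit circle.

**Step 1: level curves.** Call the components of $\{|w|\le1:|w^\kappa\ell|=1\}$ the *$\kappa$-curves*. The argument of $w^\kappa\ell$ is strictly monotone along each one, so (12) excludes closed curves. Thus each curve is an arc joining two points of the finite set $\{|w|=|\ell|=1\}$. From every such point there starts one $\kappa$-curve for each $\kappa$, arranged in the order of $\kappa$. Different curves do not meet in the open disc.

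Cut the disc along the $0$-curves and the $\bar\kappa$-curves. The pieces are Jordan domains, and their adjacency graph is a tree. They are of three kinds:
$$|\ell|<1,\qquad1<|\ell|<|w|^{-\bar\kappa},\qquad|\ell|>|w|^{-\bar\kappa}.$$
The origin lies in a piece of the first kind, and $\lambda$ borders one of the third. On the tree path between them, let $U$ be the piece just before the first one of the third kind. Then $U$ is of the middle kind, is entered through a $0$-curve, and is left through a $\bar\kappa$-curve. Its boundary consists of alternating $0$-curves and $\bar\kappa$-curves, with corners on the unit circle.

The entering curve separates $U$ from the origin. On the far side of this curve choose a continuous branch $w=E(\tau)$, and use it to represent $\alpha$. The corners correspond to $t_1<\dots<t_{2p}$, and the entering curve joins $t_1$ to $t_{2p}$. The $\bar\kappa$-curves therefore join $t_{2i-1}$ to $t_{2i}$. One of them cuts off $\lambda$, so an odd number of the $t_i$ are less than $\alpha$.

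**Step 2: a relation among words.** The function $\ell$ has no zero or pole on $\overline U$. Write $\ell=E(\Psi)$ there with $\Psi$ continuous, and let $\phi_i=\Psi(E(t_i))$. By (12), $(\phi_i,t_i)$ is an $h$-line. Denote its word by $W_i$.

A $\kappa$-curve starting at a corner stays in $\overline U$ and ends at another corner. Along it, $\Psi+\kappa\tau$ is real and never an integer. So the words at its two ends have the same letter in position $\kappa$.

Regard words as elements of the free product of groups of order two, with one generator for each letter. Inversion is then reversal. Truncate the corners of $U$ slightly and read the ends of the curves around the boundary. They spell $W_1W_2^{-1}\cdots W_{2p}^{-1}$, and the curves pair equal letters without crossing. Deleting innermost pairs repeatedly gives
$$W_1W_2^{-1}W_3W_4^{-1}\cdots W_{2p}^{-1}=1 . \tag{13}$$

**Step 3: cancellation.** In (13), delete neighboring factors with equal words for as long as possible. If factors remained, Lemma 5 would show that each loses less than half of its letters at either end. The reduced product would then be nonempty, contradicting (13).

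So all factors are deleted in pairs. By the parity found in Step 1, some pair has $W_i=W_l$ and $t_i<\alpha<t_l$. A convex combination of these two lines is an $h$-line $(\phi,\alpha)$. This gives $\gamma(\alpha)\ge h$, a contradiction. ∎

### 4.3 The optimal margin

**Corollary 1.** *Let Assumption 1 hold. Put $\beta=4$ if $m=1$, and $\beta=85$ otherwise. For every $\bar\kappa\ge1$,*
$$\sin\pi g\le\sigma^*(\bar\kappa)\le\beta\sin\pi g,$$
*and $\sigma^*(\bar\kappa)=\sin\pi g$ if $(\bar\kappa+1)g\ge\beta$ or $g=1/2$. In particular:*

1. *If $\bar\kappa\omega_{\max}\le\pi$, then $\sigma^*(\bar\kappa)=1$.*
2. *If $\pi\le\bar\kappa\omega_{\max}\le2\pi\big(1-\frac\beta{\bar\kappa+1}\big)$, then $\sigma^*(\bar\kappa)=\sin(\bar\kappa\omega_{\max}/2)$.*
3. *If $\Sigma$ consists of roots of unity with largest order $q\ge3$, then $\sigma^*(\bar\kappa)=\sin(\pi/q)$ for all $\bar\kappa\ge\beta q-1$.*
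4. *If some element of $\Sigma$ is not a root of unity, then $\sigma^*(\bar\kappa)\to0$ as $\bar\kappa\to\infty$.*

*Proof.* Combine Theorems 1–3 with $g\ge1/(\bar\kappa+1)$ and the concavity of the sine.

If $\bar\kappa\omega\le2\pi$, the gaps for $\lambda=e^{j\omega}$ have lengths $\omega/2\pi$ and $1-\bar\kappa\omega/2\pi$. This gives items 1 and 2. A root of unity of order $q$ has largest gap $1/q$ once $\bar\kappa\ge q-1$, which gives item 3. The powers of any other point are dense in the circle, which gives item 4. ∎

**Remark 1.** By item 1, the delay range in (1) can be doubled with the margin arbitrarily close to one. In item 2 the margin becomes small near $\bar\kappa\omega_{\max}=2\pi$, which is the continuous-time limit of [6]. Beyond that point, the design relies on the delays being integers. We give no bound on the order of $\Theta$ or on the speed of convergence.

**Remark 2.** For $m=1$, Assumption 1(iii) is necessary, by the obstruction of [7]. Take $N=1$. If $-1\in\Sigma$, then $\Delta(-1,X)$ is a constant multiple of $X$. But stability for the delays $0$ and $1$ requires both $\Delta(-1,1)>0$ and $\Delta(-1,-1)>0$.

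## 5 Numerical Example

The agent simulated in [1] has
$$A=\begin{pmatrix}1/2&1&1\\0&\cos\omega&-\sin\omega\\0&\sin\omega&\cos\omega\end{pmatrix},\quad B=\begin{pmatrix}1\\1\\0\end{pmatrix},\quad C=\begin{pmatrix}1&0&0\end{pmatrix},$$
with $\omega=\pi/6$. Condition (1) admits only $\bar\kappa\le2$. The values below follow from Theorems 1–3.

1. For $\bar\kappa\le6$ the optimal margin is $1$. For $\bar\kappa=7$ it is $\sin(5\pi/12)\approx0.966$.

2. For every $\bar\kappa\ge45$ the optimal margin is $\sin(\pi/12)\approx0.259$. A sensitivity peak of $3.87$ thus suffices for any delay bound on every admissible network. For $\bar\kappa\ge1019$, no centralized controller can exceed this margin either.

3. Change the frequency to $\omega=2\pi(1/12+10^{-5})$ and take $\bar\kappa=6000$. The gap formula in the proof of Lemma 4 gives $g=1/12-5987\cdot10^{-5}$, so $\sigma^*=\sin\pi g\approx0.074$. A frequency change of $0.012\%$ thus lowers the best margin by a factor of $3.5$.
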